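\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\ii{\mathbf{i}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Beyond System Equivalence Transformation: The Worst-Case Accuracy Exponent of Bounded-Input Iterative Learning Control Is $1/(p+1)$ for Overactuated Full-Rank Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In iterative learning control (ILC) of linear systems with more inputs than outputs, a system equivalence transformation (SET) reduces the problem to a square one. One condition then gives both bounded inputs and a tracking error proportional to the trial-to-trial variation $\delta$ of the system. This paper determines how much of this survives for nonlinear systems. We consider globally Lipschitz discrete-time systems with $m$ inputs and $p$ outputs on a fixed horizon. The output is twice continuously differentiable in the input, with a Jacobian of uniformly full row rank and no bound on the second derivative. We seek the smallest steady error that a deterministic learning law, knowing $\delta$ and the bounds of the class, can guarantee with bounded inputs. For $m=p$, this error has order $\delta$. For every $m>p$ and every $0<\theta<1/(p+1)$, we construct a law with error $O(\delta^{\theta})$. Conversely, for $m>p$ and every $\theta>1/(p+1)$, no law does better than order $\delta^{\theta}$ once the admitted conditioning is poor enough. Order $\delta$ is unattainable for $m>p$ even if all singular values of the Jacobian lie in an arbitrarily small neighborhood of one. Thus bounded inputs and accurate tracking conflict as soon as there is one spare input, and the worst-case exponent depends only on the number of outputs.
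\end{abstract}

\section{Introduction}\label{sec1}

Iterative learning control (ILC) improves the tracking of a system that repeats a task on a finite interval, using the errors of earlier trials \cite{bta,acm}. In practice the plant, the disturbances, the initial state and the reference all change between trials. A robust law must then keep every signal bounded, and it must make the error small when these nonrepetitive changes are small. Are the two demands compatible when there are more inputs than outputs? How many input directions have to take part in the learning? What accuracy can the best law guarantee?

For linear systems, Meng and Moore \cite{mm1} obtain boundedness from a condition on the input dynamics and tracking from a condition on the error dynamics. Meng and Zhang \cite{mz} point out that these conditions contradict each other for nonsquare systems, and remove the contradiction by a system equivalence transformation (SET). A fixed learning gain moves the input in only $p$ directions, where $p$ is the number of outputs, so the system is effectively square. Their error recursion is driven by differences between consecutive trials. Hence the steady error is $O(\delta)$ when these differences are at most $\delta$. A unified condition also appears in the trackability theory of \cite{mz2}, and a restriction to a fixed input subspace is used in \cite{lk}. The nonlinear results of \cite{mm2,mz3,gst} concern plants with a single input, where this issue does not arise.

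For a nonsquare nonlinear system, the directions in which the input acts may turn as the input changes, and there need not be $p$ fixed directions that work everywhere. Local corrections can still hold the error down. However, the input may then drift along the set of exact solutions, as it does in redundant manipulators \cite{kh}. One might expect a law with enough memory and probing to cancel this drift at the cost of a constant factor in accuracy. Deciding this requires a statement about all laws, in the spirit of the work of Xie and Guo on the limits of feedback \cite{xg}. We know of no earlier result that settles the question.

This paper shows that the cost is a change of exponent, and finds its worst-case value. The systems are globally Lipschitz, have a fixed horizon, and change by at most $\delta$ per trial, although the changes may accumulate. The output is $C^2$ in the input, the singular values of its Jacobian lie in $[1/\kappa,\kappa]$, and no bound is placed on its second derivative. The laws are deterministic and know the bounds of the class. With $m$ inputs, the best steady error compatible with bounded inputs behaves as follows.
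\begin{enumerate}
\item If $m=p$, it has order $\delta$.
\item If $m>p$, it is $O(\delta^{\theta})$ for every $0<\theta<1/(p+1)$.
\item If $m>p$ and $\theta>1/(p+1)$, it is at least of order $\delta^{\theta}$ for all large $\kappa$. For every $\kappa>1$, it is at least of order $\delta^{\theta}$ for some $\theta<1$.
\end{enumerate}
The horizon and the number of spare inputs affect the constants, but not the critical exponent $1/(p+1)$.

The upper bound rests on a substitute for SET. The set of exact solutions can be traversed within a small family of $(p+1)$-dimensional simplices that does not depend on the plant. We derive this from Browder's theorem \cite{br}, by an argument related to simplicial continuation \cite{ag} and to Canny's roadmaps \cite{ca}. The lower bound adapts the self-similar arc of Whitney \cite{wh}. Forcing an algorithm to follow a long path is an idea familiar from the query complexity of fixed points \cite{hpv}. Here the path also moves, and it carries the input to infinity.

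Section~\ref{sec2} states the problem. Section~\ref{sec3} constructs the learning law, and Section~\ref{sec4} proves the lower bound. Section~\ref{sec5} treats relative degree one. Examples and conclusions follow in Sections~\ref{sec6} and~\ref{sec7}.

{\it Notations:} $\Z_+=\{0,1,\dots\}$ and $\Z_N=\{0,\dots,N\}$. Norms are Euclidean or induced by the Euclidean norm, and $B(v,h)$ is the closed ball with center $v$ and radius $h$. An $\eta$-net of a set is a finite subset that comes within distance $\eta$ of each of its points. The zero set of a map $F$ is $Z(F)$.

\section{Problem Formulation}\label{sec2}

For trials $l\in\Z_+$ and time steps $k\in\Z_N$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
x_l(k+1)&=f_l(k,x_l(k),u_l(k))\\
y_l(k)&=g_l(k,x_l(k),u_l(k))
\end{aligned}\right.
\end{equation}
with $x_l(k)\in\R^n$, $u_l(k)\in\R^m$, $y_l(k)\in\R^p$ and $m\ge p\ge1$. Disturbances are included in $f_l$ and $g_l$. The reference is $r_l(k)$, and the error is $e_l(k)=r_l(k)-y_l(k)$. Given $\kappa\ge1$ and $\beta,\delta>0$, we call a system \emph{admissible} if the following hold for all $l$ and $k$.

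\begin{enumerate}
\item[(A1)] {\it Bounded Data:} $f_l(k,\cdot,\cdot)$ and $g_l(k,\cdot,\cdot)$ are $\kappa$-Lipschitz in $x$ and in $u$. The vectors $f_l(k,0,0)$, $g_l(k,0,0)$, $r_l(k)$ and $x_l(0)$ have norms at most $\beta$.
\item[(A2)] {\it Full Row Rank:} $g_l(k,x,\cdot)$ is $C^2$, and the $p$ singular values of $\partial g_l/\partial u$ lie in $[1/\kappa,\kappa]$ everywhere.
\item[(A3)] {\it Bounded Variation:} From trial $l$ to trial $l+1$, the vectors $r_l(k)$ and $x_l(0)$ change by at most $\delta$, and $f_l(k,x,u)$ and $g_l(k,x,u)$ change by at most $\delta[1+(\|x\|+\|u\|)/\beta]$.
\end{enumerate}

A \emph{learning law} is any deterministic rule that chooses $u_l(k)$ from the inputs, states, outputs and references observed earlier, including those earlier in the same trial. It may have unlimited memory and may depend on $\kappa$, $\beta$ and $\delta$.

{\it Tracking objective:} For every admissible system, the law should achieve
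\begin{gather}
\sup_{l\ge0}\max_{k\in\Z_N}\|u_l(k)\|<\infty\label{obj1}\\
\limsup_{l\to\infty}\max_{k\in\Z_N}\|e_l(k)\|\le\varepsilon.\label{obj2}
\end{gather}
By (A1), (\ref{obj1}) also bounds the states and outputs. Let $\E(\kappa,\beta,\delta)$ be the infimum of the $\varepsilon$ for which such a law exists. Dividing all signals by $\beta$ gives
\begin{equation}\label{scale}
\E(\kappa,\beta,\delta)=\beta\,\E(\kappa,1,\delta/\beta),
\end{equation}
so we take $\beta=1$ in the proofs. For $\delta\le\beta$ we always have
\begin{equation}\label{triv}
\E(\kappa,\beta,\delta)\ge\delta/2.
\end{equation}
Indeed, let the reference be zero, and let the output consist of $p$ input coordinates plus a disturbance $\pm(\delta/2)\xi$, where $\xi$ is a fixed unit vector. The input is determined by the past, and one of the two signs gives an error of norm at least $\delta/2$.

\begin{rem}
Assumption (A2) is the nonlinear form of the rank condition in \cite{mz}. The growth term in (A3) allows the matrices of a linear system to vary. Note that $\delta$ bounds the change between consecutive trials. Over many trials, the system may move anywhere within (A1) and (A2).
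\end{rem}

\section{Robust Convergence of ILC Without a SET}\label{sec3}

\subsection{A Substitute for SET}

Let $\F$ be the set of $C^2$ maps $F:\R^m\to\R^p$ whose Jacobians have all $p$ singular values in $[1/\kappa,\kappa]$. It is invariant under $F\mapsto F(v+h\,\cdot)/h$ for $h>0$. We first recall a classical lifting argument \cite{wa}.

\begin{lem}\label{lem1}
For each $F\in\F$, there is a continuous map $S:\R^m\times\R^p\to\R^m$ with
\[
F(S(v,y))=y,\qquad \|S(v,y)-v\|\le\kappa\|y-F(v)\|.
\]
In particular,
\begin{equation}\label{dist}
\kappa^{-1}\|F(v)\|\le\dist(v,Z(F))\le\kappa\|F(v)\|.
\end{equation}
If $m=p$, then $Z(F)$ is a single point.
\end{lem}

\begin{IEEEproof}
Solve $\dot\zeta=F'(\zeta)^{+}(y-F(v))$ with $\zeta(0)=v$, where $+$ denotes the pseudoinverse. The vector field is $C^1$ and has norm at most $\kappa\|y-F(v)\|$. Since $F(\zeta)$ has constant derivative $y-F(v)$, the map $S(v,y)=\zeta(1)$ has the stated properties. Together with the Lipschitz bound on $F$, this gives (\ref{dist}). The set $Z(F)=S(\R^m,0)$ is connected, and for $m=p$ it is also discrete.
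\end{IEEEproof}

We use Browder's theorem \cite{br} in the following form. If $Y$ is a cube and $\Phi:[0,1]\times Y\to Y$ is continuous, then $\{(t,y):\Phi(t,y)=y\}$ has a connected subset that meets both $t=0$ and $t=1$. Put $R=27+\kappa\sqrt p+28\kappa^2$.

\begin{lem}\label{lem2}
There is $C=C(m,p,\kappa)$ such that, for every $K\ge10$, some finite set $\Sigma\subset B(0,RK)$ with $0\in\Sigma$ and
\begin{equation}\label{size}
|\Sigma|\le C(\log K)^{p+2}K^{p+1}
\end{equation}
has the following property. Let $F\in\F$ satisfy $\dist(0,Z(F))\le1$, and let $z_1\in Z(F)$ satisfy $\|z_1\|\le27K$. Then there is a chain of points of $\Sigma$ that starts at $0$, has steps of length at most $3$, stays within distance $1$ of $Z(F)$, and ends within distance $K/8+1$ of $z_1$.
\end{lem}

\begin{IEEEproof}
Let $\eta=1/[32\kappa^2(1+R)]$. Choose a finite set $\mathcal N\subset B(0,RK)$ such that every $v\in B(0,RK)$ is within $\eta(1+\|v\|)$ of $\mathcal N$. The unit ball and each dyadic shell need only a bounded number of points, so we may take $|\mathcal N|=O(\log K)$. Let $X$ be the union of the convex hulls of all sets of at most $p+2$ points of $\mathcal N$. Each hull has dimension at most $p+1$, and hence has a $1$-net of size $O(K^{p+1})$. Let $\Sigma$ consist of these nets and the origin. Then (\ref{size}) holds.

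Given $F$ and $z_1$, choose $z_0\in Z(F)$ with $\|z_0\|\le1$. For $t\in[0,1]$ and $y\in Y=[-K,K]^p$, put
\[
\sigma(t,y)=S\big((1-t)z_0+tz_1,\,y\big).
\]
On the segment from $z_0$ to $z_1$ we have $\|F\|\le28\kappa K$, so Lemma~\ref{lem1} gives $\|\sigma\|\le RK$. Triangulate $[0,1]\times Y$ so finely that $\sigma$ varies by at most $\eta/2$ on each simplex. Send each vertex to a point of $\mathcal N$ nearest to its image under $\sigma$, and extend affinely. This gives a continuous map $\tilde\sigma$ into $X$ with
\[
\|\tilde\sigma-\sigma\|\le2\eta(1+\|\sigma\|)
\]
at every point. The map $\Phi(t,y)=y-F(\tilde\sigma(t,y))$ equals $F(\sigma)-F(\tilde\sigma)$, so
\begin{equation}\label{phi}
\|\Phi\|\le2\kappa\eta(1+\|\sigma\|)\le K.
\end{equation}
Thus Browder's theorem applies. The image under $\tilde\sigma$ of the connected set that it provides is a connected set $\Gamma\subset X\cap Z(F)$.

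At a fixed point with $t\in\{0,1\}$, Lemma~\ref{lem1} and (\ref{phi}) give $\|\sigma-z_t\|\le\kappa\|y\|\le2\kappa^2\eta(1+\|\sigma\|)$. Therefore
\[
\|\tilde\sigma-z_t\|\le4\kappa^2\eta(1+\|\sigma\|)=\frac{1+\|\sigma\|}{8(1+R)}.
\]
For $t=1$, this is at most $K/8$. For $t=0$, we have $1+\|\sigma\|\le2+(1+\|\sigma\|)/16$, so $1+\|\sigma\|\le3$ and $\|\tilde\sigma\|\le2$. Since $\Gamma$ is connected, it contains a chain with steps at most $1$ from $B(0,2)$ to $B(z_1,K/8)$. Replace each point of this chain by a point of $\Sigma$ within distance $1$, and put $0$ in front.
\end{IEEEproof}

\begin{rem}
A SET supplies one $p$-dimensional subspace that meets every solution set in one point. Lemma~\ref{lem2} supplies a $(p+1)$-dimensional set that meets every solution set in enough connected pieces to travel along it. This set does not depend on $F$, and exploring it takes about $K^{p+1}$ steps instead of $K^m$.
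\end{rem}

\subsection{Learning at One Time Step}

Let $F_l\in\F$ be an unknown sequence, and write $d_l(v)=\dist(v,Z(F_l))$. At trial $l$, the law applies $u_l$ and observes $F_l(u_l)$. It stores a point $\bar u$ near $Z(F_l)$, called the \emph{anchor}. A \emph{routine} receives a target $w$, runs for a fixed number of trials, and returns a new anchor $\bar u^+$. Its purpose is to move the anchor almost as close to $w$ as the zero set permits.

Put $\eta_0=1/(8\kappa^2)$, fix an $\eta_0$-net $\mathcal N_0$ of $B(0,27)$, and let $T_0=|\mathcal N_0|$. The \emph{probing routine at scale $h$} applies the points of $\bar u+h\mathcal N_0$ in turn. It keeps those whose observed values have norm at most $2\kappa\eta_0h$, and returns a kept point nearest to $w$. If none is kept, it returns $\bar u$.

\begin{lem}\label{lem3}
Let the probing routine start at trial $l$ with $d_l(\bar u)\le h$ and $\|\bar u-w\|\le13h$. Suppose that $|d_{l'}-d_{l''}|\le\eta_0h$ on $B(\bar u,27h)$ for $l\le l',l''\le l+T_0$. Then all observed values have norm at most $29\kappa h$, and
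\[
d_{l+T_0}(\bar u^+)\le h/2,\qquad\|\bar u^+-w\|\le d_l(w)+h.
\]
\end{lem}

\begin{IEEEproof}
Each applied point is within $29h$ of the current zero set, which gives the first claim. A zero $z$ of $F_l$ nearest to $w$ satisfies $\|z-w\|\le14h$, so $z\in B(\bar u,27h)$. Some applied point is within $\eta_0h$ of $z$. When applied, it is within $2\eta_0h$ of the current zero set, so it is kept. This bounds $\|\bar u^+-w\|$. By (\ref{dist}), every kept point is within $2\kappa^2\eta_0h=h/4$ of the zero set when applied, and hence within $h/2$ at trial $l+T_0$.
\end{IEEEproof}

A long search cannot rely on stored fine details of the zero set, because they become outdated during the search. We therefore work recursively over scales. Fix $0<\theta<1/(p+1)$. By (\ref{size}), there is an integer $Q$ so large that $K=Q^{\theta}\ge10$ and the corresponding set $\Sigma$ satisfies $3|\Sigma|\le Q$. This is the only use of the restriction $\theta<1/(p+1)$. For $h_0>0$, put
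\[
h_j=K^jh_0,\qquad T_j=Q^jT_0.
\]
Let $\mathcal M_0(w)$ be the probing routine at scale $h_0$. We define $\mathcal M_{j+1}(w)$ from $\mathcal M_j$ as follows.
\begin{enumerate}
\item Form the graph on $\bar u+h_j\Sigma$ in which nodes at distance at most $3h_j$ are adjacent. Declare the root $\bar u$ accepted.
\item Perform a depth-first search from the root. At an accepted node, test each untested neighbor $v$ other than the root by calling $\mathcal M_j(v)$. Accept $v$, and search from it, if the returned anchor is within $3h_j$ of $v$. After rejecting or finishing $v$, call $\mathcal M_j$ with the parent of $v$ as target.
\item Follow the search tree from the root to an accepted node nearest to $w$, calling $\mathcal M_j$ at each node. Repeat the call at this last node until exactly $Q$ calls have been made in total.
\end{enumerate}
The search and the final walk need fewer than $3|\Sigma|$ calls. Hence $\mathcal M_j$ is well defined and lasts exactly $T_j$ trials.

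\begin{lem}\label{lem4}
Let $\mathcal M_j(w)$ start at trial $l$ with $d_l(\bar u)\le h_0$ and $\|\bar u-w\|\le13h_j$. Suppose that, for all $l'$ and $l''$,
\begin{equation}\label{drift}
|d_{l'}-d_{l''}|\le\frac{\eta_0h_0}{K}\left(\frac{|l'-l''|}{T_0}\right)^{\theta}
\end{equation}
on $B(\bar u,2Rh_j)$. Then all inputs and anchors of the routine lie in this ball, all observed values have norm at most $29\kappa h_0$, and
\begin{equation}\label{post}
d_{l+T_j}(\bar u^+)\le h_0,\qquad\|\bar u^+-w\|\le d_l(w)+h_j.
\end{equation}
\end{lem}

\begin{IEEEproof}
The case $j=0$ follows from Lemma~\ref{lem3}. Assume the result for $j$, consider $\mathcal M_{j+1}(w)$, and write $h=h_j$. By (\ref{drift}) and $Q^\theta=K$, the distance from any node to the zero set changes by at most $h$ during the whole routine.

We check, call by call, that the induction hypothesis applies. If it applies to a call $\mathcal M_j(v)$, the returned anchor is within $h_0$ of the current zero set and within
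\begin{equation}\label{ret}
d_l(v)+2h
\end{equation}
of $v$. If $v$ is accepted, its current distance to the zero set is at most $3h+h_0$, so $d_l(v)\le5h$. The root also satisfies this bound. Every target is an accepted node or a neighbor of one, and so has $d_l(v)\le8h$. By (\ref{ret}), the anchor is then within $10h$ of the latest target. The next target is equal or adjacent to that one, so it is within $13h$ of the anchor, as required. The same is true of the first target. Finally, $RK+10+2R\le2RK$. Thus the ball of radius $2Rh$ around the starting anchor of each call lies in $B(\bar u,2Rh_{j+1})$. The induction hypothesis therefore applies to every call, and it proves all claims except the second inequality in (\ref{post}).

Let $z$ be a zero of $F_l$ nearest to $w$. Then $\|z-\bar u\|\le27Kh$. Apply Lemma~\ref{lem2} to $F_l(\bar u+h\,\cdot)/h$. It gives a path in the graph from the root to a node within $(K/8+1)h$ of $z$, along which $d_l\le h$. By (\ref{ret}), each node of this path is accepted when it is tested, so the search accepts them all. The final anchor is within $7h$ of an accepted node nearest to $w$. Hence
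\[
\|\bar u^+-w\|\le d_l(w)+(K/8+8)h\le d_l(w)+h_{j+1},
\]
because $K\ge10$.
\end{IEEEproof}

We can now solve the problem at one time step. The last estimate below says that the learned input varies with the same H\"older exponent as the plant, which is needed to pass to later time steps.

\begin{thm}\label{thm1}
Let $b\ge1$. Let $0<\theta<1/(p+1)$, or let $m=p$ and $\theta=1$. There are $a_0,C>0$, depending only on $m,p,\kappa,\theta$ and $b$, such that for each $0<a\le a_0$ some law and some integer $l_*$ have the following property. Whenever $F_l\in\F$ satisfy $\|F_l(0)\|\le b$ and
\begin{equation}\label{hold}
\|F_l(u)-F_{l'}(u)\|\le a|l-l'|^{\theta}(1+\|u\|)
\end{equation}
for all $l$, $l'$ and $u$, we have $\|u_l\|\le C$ for all $l$, and
\[
\|F_l(u_l)\|\le Ca,\quad\|u_l-u_{l'}\|\le Ca|l-l'|^{\theta},\quad\forall l,l'\ge l_*.
\]
\end{thm}

\begin{IEEEproof}
Use the above $K$, or $K=10$ if $\theta=1$. Put
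\[
R_*=(2R+13)K\kappa b,\quad h_0=\eta_0^{-1}KT_0^{\theta}\kappa(1+2R_*+\kappa b)a,
\]
and choose $a_0$ so that $h_0\le\kappa b$. By (\ref{dist}), $d_l(0)\le\kappa b$. If $\|v\|\le R_*$ and $z$ is a zero of $F_{l'}$ nearest to $v$, then $\|z\|\le2R_*+\kappa b$ and $d_l(v)\le d_{l'}(v)+\kappa\|F_l(z)\|$. Thus (\ref{hold}) implies (\ref{drift}) on $B(0,R_*)$.

{\it Initialization:} Let $I\ge0$ be least with $2^Ih_0\ge\kappa b$. Start from $\bar u=0$ and probe at the scales $2^Ih_0,2^{I-1}h_0,\dots,2h_0$, each time with the current anchor as target. By Lemma~\ref{lem3}, a call at scale $h$ moves the anchor by at most $2h$ and leaves it within $h/2$ of the zero set. The total displacement is at most $8\kappa b$, and all balls involved lie in $B(0,62\kappa b)\subset B(0,R_*)$. At trial $l_*=IT_0$, we therefore have $d_{l_*}(\bar u)\le h_0$ and $\|\bar u\|\le8\kappa b$.

{\it Case $m=p$, $\theta=1$:} Repeat $\mathcal M_0(\bar u)$ forever. The only zero of $F_l$ has norm at most $\kappa b$, so every anchor has norm at most $2\kappa b$, and Lemma~\ref{lem3} keeps applying. The observed values have norm at most $29\kappa h_0$, and consecutive inputs differ by at most $81h_0$.

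{\it Case $\theta<1/(p+1)$:} Let $J\ge0$ be least with $h_J\ge\kappa b$, so that $h_J\le K\kappa b$. Repeat $\mathcal M_J(0)$ forever. The first anchor has norm at most $8h_J$, and by (\ref{post}) each later call starts from an anchor of norm at most $2h_J$. Lemma~\ref{lem4} thus applies to every call. It gives
\[
\|u_l\|\le(2R+13)h_J\le R_*,\qquad\|F_l(u_l)\|\le29\kappa h_0.
\]
For distinct $l,l'\ge l_*$, let $j\ge0$ be least with $|l-l'|\le T_j$. Then $h_j\le Kh_0|l-l'|^{\theta}$. If $j\le J$, the two trials belong to the same call or to consecutive calls of $\mathcal M_j$, so $\|u_l-u_{l'}\|\le6Rh_j$. If $j>J$, the same inequality follows from the bound on $\|u_l\|$.
\end{IEEEproof}

\subsection{Robust ILC Convergence}

Moving the input at one time step disturbs all later steps. The next theorem shows that this causes no further loss in the exponent.

\begin{thm}\label{thm2}
Consider the system (\ref{sys}) under (A1)--(A3). Let $0<\theta<1/(p+1)$, or let $m=p$ and $\theta=1$. There are a constant $C=C(m,p,N,\kappa,\theta)$ and a learning law, which depends on $\kappa,\beta,\delta$ and measures only the errors of earlier trials, such that for every admissible system
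\begin{enumerate}
\item $x_l(k)$, $u_l(k)$ and $y_l(k)$ have norms at most $C\beta$ for all $l$ and $k$;
\item the objective (\ref{obj2}) holds with $\varepsilon=C\beta^{1-\theta}\delta^{\theta}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Take $\beta=1$. The zero input keeps all signals below a constant, so it suffices to treat $\delta$ below a positive threshold. By (A1) and (A3), the values of $f_l$ and $f_{l'}$ at the same point differ by at most
\begin{multline}\label{interp}
\min\{\delta|l-l'|,2\kappa\}(1+\|x\|+\|u\|)\\
\le2\kappa\delta^{\theta}|l-l'|^{\theta}(1+\|x\|+\|u\|).
\end{multline}
The same holds for $g_l$ and, without the last factor, for $r_l(k)$ and $x_l(0)$.

We define the law by induction on $k$. Suppose that the inputs before step $k$ have been defined using only the errors before step $k$. Suppose also that $\|x_l(k)\|\le C_k$ for all $l$, and
\begin{equation}\label{xh}
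\|x_l(k)-x_{l'}(k)\|\le C_k\delta^{\theta}|l-l'|^{\theta},\quad\forall l,l'\ge l_k,
\end{equation}
where $C_k$ is independent of $\delta$, and neither $C_k$ nor $l_k$ depends on the system. This holds for $k=0$ with $l_0=0$.

The maps $F_l(u)=g_l(k,x_l(k),u)-r_l(k)$ belong to $\F$. They are unaffected by the inputs at steps $k,\dots,N$, and $F_l(u_l(k))=-e_l(k)$. By (\ref{interp}) and (\ref{xh}), they satisfy the hypotheses of Theorem~\ref{thm1} from trial $l_k$ on, with $b=2+\kappa C_k$ and $a=C_k'\delta^{\theta}$ for a constant $C_k'$. For small $\delta$ we have $a\le a_0$. Set $u_l(k)=0$ for $l<l_k$, and then run the law of Theorem~\ref{thm1}. It gives the required bounds on $u_l(k)$ and $e_l(k)$. Its estimate on $\|u_l(k)-u_{l'}(k)\|$, together with (A1), (\ref{interp}) and (\ref{xh}), gives the induction hypothesis at step $k+1$, with $l_{k+1}=l_k+l_*$.
\end{IEEEproof}

\begin{rem}\label{rem3}
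Suppose that matrices $\Xi(k)\in\R^{m\times p}$ are known for which $(\partial g_l/\partial u)\Xi(k)$ has a uniformly bounded inverse. The substitution $u=\Xi(k)u^*$, as in \cite{mz}, makes the system square, and Theorem~\ref{thm2} gives an error $O(\delta)$. Without a SET, this accuracy can still be had if (\ref{obj1}) is dropped, at least when $N=0$ and $\|F_{l+1}-F_l\|\le\delta$ everywhere. In that case $|d_{l+1}-d_l|\le\kappa\delta$ on $\R^m$, so initialization followed by repeated probing at a scale of order $\delta$ works for every $m$. The lower bound below uses only such maps. It is therefore caused by the demand for bounded inputs.
\end{rem}

\section{Accuracy Limits of All Learning Laws}\label{sec4}

\subsection{Well-Conditioned Maps with Long Zero Curves}

Write points of $\R^{p+1}$ as $(s,y)$ with $y\in\R^p$. Let $P(s,y)=y$ and $\ii=(1,0)$, so that $Z(P)$ is the axis $\R\ii$.

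A \emph{generator} consists of a smooth map $H:\R^{p+1}\to\R^p$ whose Jacobian has full rank everywhere, a number $\tau<1$, disjoint balls $B_i=B(c_i,\rho)$ in the interior of $B(0,\tau)$, and orthogonal matrices $O_i$, where $1\le i\le L$ and $L\ge2$. With $\Theta_i(v)=c_i+\rho O_iv$, we require that
\begin{enumerate}
\item[(G1)] $H(v)=Pv$ for $\|v\|\ge\tau$;
\item[(G2)] $H(\Theta_i(v))=\rho Pv$ for $\|v\|\le1$;
\item[(G3)] $Z(H)$ is one embedded curve which, followed from $s=-\infty$ to $s=+\infty$, crosses $B_1,\dots,B_L$ in this order, in the directions $O_1\ii,\dots,O_L\ii$.
\end{enumerate}
Its \emph{dimension} $\alpha$ is defined by $L\rho^{\alpha}=1$. Its \emph{distortion} is the least $\kappa_0\ge1$ such that all singular values of $H'$ lie in $[1/\kappa_0,\kappa_0]$. The distortion is finite by (G1) and compactness.

\begin{lem}\label{lem5}
\begin{enumerate}
\item For each $\alpha_0<p+1$, there is a generator of dimension greater than $\alpha_0$.
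\item For each $\kappa>1$, there is a generator of dimension greater than $1$ and distortion less than $\kappa$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
{\it 1):} Let $\tau=1/2$, and let $\Omega$ be the interior of $B(0,\tau)$. For small $\rho$, pack $L\ge c\rho^{-(p+1)}$ disjoint balls $B_i$ into $\Omega$, where $c>0$ depends only on $p$. Then $\alpha>\alpha_0$ if $\rho$ is small enough. Choose $-1/4<s_1<\dots<s_L<1/4$. Since $p+1\ge2$, the centers $c_i$ can be moved to the points $s_i\ii$ inside $\Omega$ without collisions.

Move the balls in three stages. First shrink them about their centers by a small factor $\epsilon$. Next translate them along the paths of their centers. Finally stretch them by $1/\epsilon$ in the $y$-directions. For small $\epsilon$, they remain disjoint and inside $\Omega$ throughout. The velocity field is affine on each moving body. Cut these fields off in disjoint neighborhoods of the bodies and integrate. This gives a diffeomorphism $\varphi$ that is the identity outside $\Omega$ and satisfies
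\[
\varphi(c_i+(s,y))=(s_i+\epsilon s,\,y)\quad\text{for }\|(s,y)\|\le\rho.
\]
Then $H=P\circ\varphi$ is a generator with $O_i=I$, because $Z(H)=\varphi^{-1}(\R\ii)$.

{\it 2):} Take a smooth function $\phi\not\equiv0$ supported in $(-1/4,1/4)$. Take a smooth cutoff $\chi_0$ on $\R^p$ that equals $1$ for $\|y\|\le1/8$ and $0$ for $\|y\|\ge1/4$. Obtain $\hat H$ from $P$ by replacing its first component $y_1$ with
\[
(1-\chi_0(y))y_1+\chi_0(y)\frac{y_1-\epsilon\phi(s)}{\sqrt{1+\epsilon^2\phi'(s)^2}}.
\]
As $\epsilon\to0$, $\hat H'\to P$ uniformly. Any smooth map whose Jacobian is everywhere within $1/2$ of $P$ has as its zero set a smooth graph over the axis, by the contraction principle and the implicit function theorem. Fix a small $\epsilon>0$. Then $Z(\hat H)$ is the graph $y=(\epsilon\phi(s),0,\dots,0)$. At each point of it, $\hat H'$ has orthonormal rows, and so equals $PO^{\mathrm T}$ for an orthogonal $O$ that sends $\ii$ to the forward unit tangent.

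For $1/2<\tau<1$, the part of this graph in $B(0,\tau)$ has length $2\tau+\ell$, where $\ell>0$ does not depend on $\tau$. Choose $\tau<1$ and $0<\eta<1$ with $2\tau+\ell>2(1+2\eta)$. Place centers $c_i$ along the part of the graph in $B(0,\tau-2\rho)$, at arclength spacing $2(1+2\eta)\rho$. For small $\rho$, the balls $B(c_i,(1+\eta)\rho)$ are disjoint and $L\rho>1$, so $\alpha>1$. Using a cutoff supported in each of these balls, replace $\hat H$ on $B(c_i,\rho)$ by its linearization at $c_i$. This changes the Jacobian by $O(\rho/\eta)$. The resulting map $H$ satisfies (G1) and (G2). Taking first $\epsilon$ and then $\rho$ small makes $H'$ uniformly as close to $P$ as we wish. This gives (G3) and the bound on the distortion.
\end{IEEEproof}

We now copy a generator into itself. Let $H_0=P$, and let
\begin{equation}\label{rec}
H_{j+1}=\begin{cases}\rho H_j\circ\Theta_i^{-1}&\text{on }B_i,\ 1\le i\le L\\ H&\text{elsewhere.}\end{cases}
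\end{equation}
The function $\psi$ in the next lemma measures progress along the limiting zero set. As in \cite{wh}, it is nonconstant although its H\"older exponent can exceed one.

\begin{lem}\label{lem6}
Each $H_j$ is smooth and equals $P$ for $\|v\|\ge\tau$, and the singular values of $H_j'$ lie in $[1/\kappa_0,\kappa_0]$. There are a map $H_\infty$, with zero set $Z$, and a constant $C_0$ such that
\begin{gather}
\sup\|H_j-H_\infty\|\le C_0\rho^j,\qquad\sup\|H_j''\|\le C_0\rho^{-j}\label{conv}\\
\dist(v,Z)\le\kappa_0\|H_\infty(v)\|,\quad\forall v.\label{dist2}
\end{gather}
Further, there is $\psi:Z\to[0,1]$ that equals $0$ on $Z_-=\{s\ii:s\le-\tau\}$ and $1$ on $Z_+=\{s\ii:s\ge\tau\}$, and satisfies
\begin{equation}\label{psi}
|\psi(z)-\psi(z')|\le C_0\left(\frac{\|z-z'\|}{1+\|z'\|}\right)^{\alpha},\quad\forall z,z'\in Z.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $B_i'$ be the open ball with center $c_i$ and radius $\tau\rho$. By induction, $H_j=P$ for $\|v\|\ge\tau$. Hence (G2) gives $H_{j+1}=H$ outside $\bigcup_iB_i'$, so $H_{j+1}$ is smooth. Each application of (\ref{rec}) preserves singular values, multiplies differences between maps by $\rho$, and multiplies second derivatives by $1/\rho$. This gives the uniform limit $H_\infty$ and (\ref{conv}). Applying (\ref{dist}) to $H_j$ and taking a convergent subsequence of nearest zeros gives (\ref{dist2}).

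The limit satisfies (\ref{rec}) with $H_\infty$ on both sides. Thus $Z\cap B_i=\Theta_i(Z\cap B(0,1))$. By (G3), $Z\setminus\bigcup_iB_i'$ consists of disjoint closed arcs $A_0,\dots,A_L$, in the order of traversal. Only $A_0\supset Z_-$ and $A_L\supset Z_+$ are unbounded. The arcs therefore have mutual distances at least some $\gamma>0$, and we take $\gamma\le(1-\tau)\rho$.

Consider the functions $\psi:Z\to[0,1]$ with the stated values on $Z_\pm$, and define
\[
(\mathcal T\psi)(z)=\begin{cases}i/L,&z\in A_i\\ \big(i-1+\psi(\Theta_i^{-1}(z))\big)/L,&z\in Z\cap B_i.\end{cases}
\]
By (G3), the two formulas agree where both apply. The operator $\mathcal T$ preserves this set of functions and contracts the supremum distance by $1/L$. Let $\psi$ be its fixed point. We claim that, for every $j\ge0$,
\begin{equation}\label{ind}
|\psi(z)-\psi(z')|\le\gamma^{-\alpha}\|z-z'\|^{\alpha}+L^{-j}.
\end{equation}
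This is clear if $j=0$ or $\|z-z'\|\ge\gamma$. If $\|z-z'\|<\gamma$, then either both points lie on one arc, where $\psi$ is constant, or one lies in some $B_i'$ and both lie in $B_i$. In the latter case, the claim for $j-1$ and $L\rho^{\alpha}=1$ give the claim for $j$.

Letting $j\to\infty$ in (\ref{ind}) proves (\ref{psi}) for $\|z'\|\le2$, after enlarging $C_0$. If $\|z'\|>2$ and $\psi(z)\ne\psi(z')$, then $z$ is not on the ray $Z_\pm$ that contains $z'$. Hence $\|z-z'\|\ge\|z'\|-1\ge(1+\|z'\|)/3$, and (\ref{psi}) holds provided $C_0\ge3^\alpha$.
\end{IEEEproof}

\subsection{Conflict Between Boundedness and Tracking}

The lower bound comes from a dilemma. A law that jumps to an input far from its recent inputs risks a large error. A law that takes only short steps needs too long to pass through the zero set of Lemma~\ref{lem6}, and can be carried away with it.

\begin{thm}\label{thm3}
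Consider the system (\ref{sys}) under (A1)--(A3) with $m>p$. In each of the following cases, there is $c=c(p,\kappa,\theta)>0$ such that
\begin{equation}\label{low}
\E(\kappa,\beta,\delta)\ge c\,\beta^{1-\theta}\delta^{\theta},\quad\forall\,0<\delta\le\beta.
\end{equation}
\begin{enumerate}
\item $\theta>1/(p+1)$ is arbitrary, and $\kappa$ exceeds a threshold that depends only on $p$ and $\theta$.
\item $\kappa>1$ is arbitrary, and $\theta=\theta(p,\kappa)<1$ is suitably chosen.
\end{enumerate}
The bound remains true if the law also observes the Jacobian of $g_l$ at every input that it has applied.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem5}, it suffices to prove (\ref{low}) with $\theta=1/\alpha$, given a generator of dimension $\alpha>1$ and distortion $\kappa_0<\kappa$. Take $\beta=1$, and put
\[
\mu=\frac1{4\kappa_0},\qquad\nu=\frac{\delta}{24\kappa_0},\qquad\varepsilon=c\,\delta^{1/\alpha},
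\]
where $c\le\mu/2$ is fixed at the end. By (\ref{triv}), we may assume $\varepsilon>\delta/2$. Constants $C_1,C_2,C_3$ below depend only on the generator and on $\kappa$.

We use systems with zero states and references that ignore all but $p+1$ input channels. At steps $k\ge1$ the output is $Pu$. From now on, $u_l\in\R^{p+1}$ and $e_l$ refer to step $k=0$. Suppose that some law achieves (\ref{obj1}) and $\limsup_l\|e_l\|<\varepsilon$ for every admissible system.

{\it Step 1: A moving zero set.} For $t\in\R$, let $\lambda(t)=\max\{\mu,|t|\}$ and
\begin{equation}\label{ft}
F^t(u)=\lambda(t)\,H_\infty\!\left(\frac{u-t\ii}{\lambda(t)}\right).
\end{equation}
For $u=0$, the argument of $H_\infty$ is within distance $1$ of one of its zeros $\pm\ii$, and it equals one of them if $|t|\ge\mu$. So $\|F^t(0)\|\le\kappa_0\mu=1/4$.

The map $G=H_j-P$ is supported in the unit ball, with $\|G\|\le2\kappa_0$ and $\|G'\|\le2\kappa_0$. The partial derivatives of $\lambda G(w/\lambda)$ in $w$ and in $\lambda$ are therefore bounded by $2\kappa_0$ and $4\kappa_0$. Since $P\ii=0$, letting $j\to\infty$ shows that $F^t(u)$ is $6\kappa_0$-Lipschitz in $t$, uniformly in $u$.

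Let $t_0=0$, and let $t_l$ move in steps $\pm\nu$, making monotone sweeps from $T$ to $-T$ for a sequence of values $T\to\infty$. Write $\lambda_l=\lambda(t_l)$. Define $F_l$ by (\ref{ft}) with $t=t_l$ and with $H_\infty$ replaced by $H_j$, where $j\ge0$ is least with $C_0\lambda_l\rho^j\le\delta/8$. Then $F_l$ is smooth, its Jacobian has singular values in $[1/\kappa_0,\kappa_0]$, and
\[
\begin{gathered}
\sup\|F_l-F^{t_l}\|\le\delta/8,\qquad\|F_l(0)\|\le3/8,\\
\sup\|F_{l+1}-F_l\|\le\delta/2.
\end{gathered}
\]

{\it Step 2: The law must stop jumping.} Fix a smooth $\chi:\R^{p+1}\to[0,1]$ supported in the unit ball with $\chi(0)=1$. Choose $\omega$ so large that $\sup\|\chi'\|/\omega\le1/\kappa_0-1/\kappa$, which is at most $\kappa-\kappa_0$. Let $W=\lceil2\varepsilon/\delta\rceil\le4\varepsilon/\delta$. Call a trial $l\ge W$ a \emph{jump} if $\|u_l-u_{l'}\|>\omega\varepsilon$ for all $l'$ with $l-W\le l'<l$.

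Run the law on the output maps $F_l$. If $l^*$ is a jump, add to them the perturbation
\begin{equation}\label{bump}
\varepsilon\max\left\{0,1-\frac{|l-l^*|}{W}\right\}\chi\!\left(\frac{u-u_{l^*}}{\omega\varepsilon}\right)\xi,
\end{equation}
where $\xi$ is a unit vector with $\xi^{\mathrm T}F_{l^*}(u_{l^*})\ge0$. At every trial before $l^*$, the perturbation vanishes near the applied input. The law thus sees the same data, including the same Jacobians, and again applies $u_{l^*}$. Now $\|e_{l^*}\|\ge\varepsilon$.

Run the law on the modified system. If there is a jump after trial $l^*+2W$, repeat the construction there, and continue in this way. The perturbations occupy disjoint intervals of trials. Each has norm at most $\varepsilon\le1/8$, changes by at most $\delta/2$ per trial, and keeps the singular values in $[1/\kappa,\kappa]$. Thus the system is admissible after finitely or infinitely many modifications. Infinitely many would give $\limsup_l\|e_l\|\ge\varepsilon$, contrary to our supposition.

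We have therefore found an admissible system for which, at all large $l$, the output map is $F_l$, trial $l$ is not a jump, and $\|e_l\|<\varepsilon$. By supposition, $u_l$ is bounded for this system.

{\it Step 3: Short steps are too slow.} Consider only large $l$, and put $v_l=(u_l-t_l\ii)/\lambda_l$. Then $\|H_\infty(v_l)\|\le(\varepsilon+\delta/8)/\lambda_l\le2\varepsilon/\lambda_l$. By (\ref{dist2}), there is $z_l\in Z$ with
\begin{equation}\label{zl}
\|z_l-v_l\|\le2\kappa_0\varepsilon/\lambda_l\le\kappa_0.
\end{equation}
Since $l$ is not a jump, it has a \emph{predecessor} $l'$ with $l-W\le l'<l$ and $\|u_l-u_{l'}\|\le\omega\varepsilon$. We have $|\lambda_l-\lambda_{l'}|\le|t_l-t_{l'}|\le W\nu\le\varepsilon$, so $\lambda_{l'}\ge\lambda_l/2$. The identity
\[
\lambda_l(v_l-v_{l'})=(u_l-u_{l'})-(t_l-t_{l'})\ii+(\lambda_{l'}-\lambda_l)v_{l'}
\]
and (\ref{zl}) give $\|z_l-z_{l'}\|\le C_1(1+\|z_{l'}\|)\varepsilon/\lambda_l$. By (\ref{psi}),
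\begin{equation}\label{step}
|\psi(z_l)-\psi(z_{l'})|\le C_2(\varepsilon/\lambda_l)^{\alpha}.
\end{equation}

Take a sweep from $t_{l_1}=T$ to $t_{l_2}=-T$ with $T$ large. Because $u_l$ is bounded, $z_l$ is close to $-\ii$ for $l_1-W\le l\le l_1$, so $\psi(z_l)=0$ for these trials. Likewise, $z_{l_2}$ is close to $\ii$, so $\psi(z_{l_2})=1$. Follow predecessors backward from $l_2$ until a trial not later than $l_1$ is reached. No trial is used twice, so (\ref{step}) yields
\[
1\le C_2\varepsilon^{\alpha}\sum_{i\in\Z}\max\{\mu,|i|\nu\}^{-\alpha}\le C_3\frac{\varepsilon^{\alpha}}{\delta}=C_3c^{\alpha}.
\]
The second inequality compares the sum with an integral, which converges because $\alpha>1$. Choosing $c<C_3^{-1/\alpha}$ gives a contradiction.
\end{IEEEproof}

Theorems~\ref{thm2} and~\ref{thm3}, together with (\ref{triv}), give the main conclusion.

\begin{cor}\label{cor1}
For the class (A1)--(A3), with any fixed $n$ and $N$, define
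\[
\theta^*(\kappa)=\liminf_{\delta\to0}\frac{\log\E(\kappa,1,\delta)}{\log\delta}.
\]
If $m=p$, then $\theta^*(\kappa)=1$ for all $\kappa\ge1$. If $m>p$, then $1/(p+1)\le\theta^*(\kappa)<1$ for all $\kappa>1$, and
\[
\lim_{\kappa\to\infty}\theta^*(\kappa)=\frac1{p+1}.
\]
The same statements hold with $\limsup$ in place of $\liminf$.
\end{cor}

\begin{rem}\label{rem4}
The systems in the proof of Theorem~\ref{thm3} are smooth. By (\ref{conv}), the choice of $j$ and (\ref{bump}), their second derivatives are $O(1/\delta)$, and after the scaling (\ref{scale}) this bound is independent of $\beta$. Fix $\delta$ and let $\beta\to\infty$ in (\ref{low}). We see that, even with a uniform curvature bound of this size, no steady error bound independent of the signal size is compatible with bounded inputs. On the other hand, the theorem makes no claim as $\delta\to0$ with both $\beta$ and a curvature bound fixed. Nor does it cover the subclass of systems that stay within $\delta$ of one fixed system.
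\end{rem}

\section{Extension to ILC Systems with Relative Degree One}\label{sec5}

Suppose that $N\ge1$ and that the input has no direct effect on the output:
\begin{equation}\label{sys2}
\left\{\begin{aligned}
x_l(k+1)&=f_l(k,x_l(k),u_l(k))\\
y_l(k)&=q_l(k,x_l(k)).
\end{aligned}\right.
\end{equation}
We require (\ref{obj2}) only for $1\le k\le N$. We impose (A1) and (A3) with $q_l$ in place of $g_l$, and replace (A2) by the following condition.
\begin{enumerate}
\item[(A4)] {\it Relative Degree One:} For $k\in\Z_{N-1}$, the map $\tilde g_l(k,x,u)=q_l(k+1,f_l(k,x,u))$ satisfies (A2).
\end{enumerate}

\begin{cor}\label{cor2}
For the system (\ref{sys2}) under (A1), (A3) and (A4), the conclusions of Theorem~\ref{thm2} hold. If $n\ge p$, so do those of Theorem~\ref{thm3} and Corollary~\ref{cor1}.
\end{cor}

\begin{IEEEproof}
Regard $y_l(k+1)=\tilde g_l(k,x_l(k),u_l(k))$ as the output at step $k$, and set $u_l(N)=0$. This gives a system (\ref{sys}) on $\Z_{N-1}$. It satisfies (A1)--(A3) after $\kappa$, $\beta$ and $\delta$ are multiplied by constants that depend only on $\kappa$, so Theorem~\ref{thm2} applies. For the lower bounds, take the output maps used for (\ref{triv}) and Theorem~\ref{thm3} as the first $p$ components of $f_l$. Set the other components to zero, and let $q_l$ read the first $p$ state coordinates.
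\end{IEEEproof}

\section{Illustrative Examples}\label{sec6}

We compare two analytical examples with one output, two inputs, $N=0$ and zero reference. Both have the form
\[
y_l=u_l^{(2)}+\varphi_l(u_l),\qquad|\varphi_l(0)|\le1,\quad\sup|\varphi_{l+1}-\varphi_l|\le\delta.
\]

{\it Example 1:} Suppose that $|\partial\varphi_l/\partial u^{(2)}|\le1/2$. The second channel then gives a SET. Start from $u_0=0$, hold the first channel fixed, and let $u^{(2)}_{l+1}=u^{(2)}_l+e_l$. Then $|e_{l+1}|\le|e_l|/2+\delta$ and $\|u_l\|\le2(1+|e_l|)$. The input is bounded, and the steady error is at most $2\delta$.

{\it Example 2:} Suppose instead that the output is $C^2$ in the input and that its gradient has length in $[1/\kappa,\kappa]$, with no restriction on its direction. This class contains the systems used in Theorem~\ref{thm3}. For $\kappa=1.01$, the length of the gradient is known to within one percent. Even so, there is $\theta<1$ such that every law with bounded inputs has a worst-case steady error of at least $c\delta^{\theta}$. For large $\kappa$, the best error lies between $c\delta^{0.51}$ and $C\delta^{0.49}$ for $\delta\le1$. By Remark~\ref{rem3}, an error $O(\delta)$ is attainable, but for small $\delta$ every law that guarantees it has unbounded inputs on some system of the class.

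\section{Conclusions}\label{sec7}

For globally Lipschitz systems satisfying the uniform rank condition (A2), we have found the worst-case exponent that relates the steady error of bounded-input ILC to the trial-to-trial variation. It is $1$ for square systems and $1/(p+1)$ for systems with any positive number of spare inputs. Thus the conflict between boundedness and tracking, which a SET removes for linear systems, cannot be removed for this nonlinear class by any deterministic law. Our law approaches the optimal exponent by searching along $(p+1)$-dimensional simplices at all scales. Its constants are large, and it is meant to establish what is possible. We have not determined whether the error bound holds at $\theta=1/(p+1)$ itself, or the exact exponent for a given finite $\kappa$.

\end{document}
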